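# Local Minimizers of Arbitrary Penalties in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-convex penalties such as the fraction function can reproduce $\ell_0$ minimization at their global minimizers, but descent algorithms may stop at local ones. In this paper, we ask how accurate all the local minimizers can be made by a free choice of the penalty. The matrix is Gaussian, the number of measurements is proportional to the dimension, the signal has independent entries of known law, and the noise level is any positive number. First, we prove that every lower semicontinuous penalty on a bounded domain yields, with high probability, a local minimizer whose error is at least the fixed-point error of Bayes-optimal approximate message passing. No convexity, separability, or symmetry is assumed. This barrier was previously known for convex penalties. Second, we deduce an explicit sampling ratio below which no penalty has only accurate local minimizers, however small the noise is. Finally, we apply the result to fraction function minimization and its thresholding algorithm. The proof appends a single false measurement that hides the signal.**

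## I. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from $m$ linear measurements $b\approx Ax$ [3]. Since minimizing $\|z\|_0$ is intractable in general, one chooses a penalty $P$ and solves the constrained problem

$$\min_z P(z)\quad\text{s.t. } Az=b \tag{1}$$

or the regularization problem

$$\min_z\ \|Az-b\|^2+\lambda P(z), \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. For the $\ell_1$-norm and Gaussian matrices, the required number of measurements is known precisely [7]. Many non-convex penalties have been proposed to reduce it (see [6], [15], [16], [18], [19], [21]).

Li, Zhang, Cui, and Peng [12] studied the fraction function penalty

$$P_a(z)=\sum_{i=1}^n p_a(z_i),\qquad p_a(t)=\frac{a|t|}{1+a|t|},$$

for which (1) and (2) are called $(FP_a)$ and $(FP_a^\lambda)$. They proved that the global minimizers of $(FP_a)$ are sparsest solutions when $a$ is large, and they derived a thresholding method, the $FP$ algorithm. They closed by asking when the stationary point it finds is a global minimizer. Behind this lies a question about the whole approach: *how few measurements suffice if the penalty may be designed freely, but all its local minimizers must be accurate?*

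Loh and Wainwright [13] showed that, with enough measurements and a norm constraint, all stationary points of certain non-convex problems are accurate. In the other direction, Zhang, Wainwright, and Jordan [20] constructed special matrices on which separable penalties have bad local minimizers. Gamarnik and Zadik [9] studied an overlap gap, and the resulting local minima, for least squares over sparse vectors with Gaussian matrices.

The closest result is due to Celentano and Montanari [4]. They proved that convex penalties satisfying a width condition cannot beat Bayes-optimal approximate message passing (AMP), and they obtained a sharper bound within that class. Convex penalties with rotationally invariant matrices are treated in [17]. AMP is also optimal among first-order methods that run for a bounded number of steps [5], [14]. These results leave open whether a non-convex penalty could beat AMP and have no bad local minimizer, since descent on such a penalty might take arbitrarily many steps.

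We prove that this is impossible on any bounded domain and at any positive noise level. The penalty may be concave, sorted, a ratio of norms, or learned from the signal law. It may also be selected from exponentially many candidates after the data are seen.

The proof uses the Gaussian conditioning method of [1], [2] and an orthogonalized form of AMP, as in [14]. The new step is to append one false measurement $\ell(z)=0$. It is built so that the enlarged problem reveals no more about $x$ than AMP does, while its hyperplane passes between the AMP estimate and $x$. If all local minimizers were accurate, a connected sublevel set would cross this hyperplane. The global minimizer of the enlarged problem would then know more about $x$ than its data allow.

The paper is organized as follows. Section II states the model and the main theorem. Section III analyzes an auxiliary iteration. Section IV constructs the false measurement and proves the theorem. Section V gives the consequences for sparse recovery and the $FP$ algorithm, and Section VI concludes.

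## II. Preliminaries and the Main Theorem

Let $\pi$ be a law on $\mathbb R$ with finite second moment that is not a point mass. Let $X\sim\pi$ and $Y_s=sX+B_s$, where $B$ is an independent standard Brownian motion. Define

$$f_s(y)=\mathbb E[X\mid Y_s=y],\qquad \operatorname{mmse}(s)=\mathbb E\,(X-f_s(Y_s))^2 .$$

The function $\operatorname{mmse}$ is positive, continuous, and strictly decreasing [10]. Given $Y_s=y$, the law of $X$ is proportional to $e^{yt-st^2/2}\pi(dt)$, so $f_s'(y)$ is its variance. We assume that

$$L_s=\sup_y f_s'(y)<\infty\quad\text{for every } s>0. \tag{3}$$

This holds for every bounded law. It also holds for sparse signals with Gaussian nonzero entries, that is, for $\pi=(1-\omega)\delta_0+\omega N(0,1)$.

Throughout, $n\to\infty$, $m/n\to\delta\in(0,\infty)$, and

$$b=Ax+\sigma e,\qquad \sigma>0. \tag{4}$$

The numbers $\sqrt n\,x_i$ have law $\pi$, the entries of $A\in\mathbb R^{m\times n}$ and $e\in\mathbb R^m$ have law $N(0,1/n)$, and all are independent. Put

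$$D^*=\sup\Big\{D\ge0:\ \operatorname{mmse}\Big(\frac{\delta}{\sigma^2+D}\Big)>D\Big\}. \tag{5}$$

This is the algorithmic bound of [4]. It equals the limiting squared error of Bayes-optimal AMP, except when the two sides in (5) touch without crossing at a larger $D$.

We call a deterministic function $\Phi:\mathbb R^n\times[0,\infty)\to(-\infty,+\infty]$ *$R$-admissible* if it is lower semicontinuous, nondecreasing in its second argument, and equal to $+\infty$ for $\|z\|>R$. It may depend on $n$, $m$, $\pi$, and $\sigma$. Its objective is

$$F(z)=\Phi(z,\|Az-b\|). \tag{6}$$

This covers (1), (2), and the problem with constraint $\|Az-b\|\le r$, for any lower semicontinuous $P$ on the ball of radius $R$. A *local minimizer* is a point of finite value that minimizes $F$ in some neighborhood.

*Theorem 1:* Let $0<D<D^*$ and $0<R<\infty$. There is $c>0$ with the following property. Let $\mathcal L_n$ be any deterministic family of at most $e^{cn}$ $R$-admissible functions. Then, with probability tending to one, both statements below hold for every $\Phi\in\mathcal L_n$.

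1) If $F(0)<\infty$, then $F$ has a local minimizer $z$ with $F(z)\le F(0)$ and
$$\|z-x\|^2\ge D. \tag{7}$$

2) If $\delta<1$, $R\ge R_0$, and $\Phi(z,0)<\infty$ for all $\|z\|\le R_0$, then $F$ has a local minimizer satisfying (7). Here $R_0$ depends only on $\pi$, $\delta$, and $\sigma$.

The first statement is meant for regularization problems and the second for constrained ones. If the set $\{F\le F(0)\}$ of an unrestricted problem lies in the open ball of radius $R$, the first statement gives a local minimizer of the unrestricted problem.

We write $\Pi_S$ and $\Pi_S^\perp$ for the projections onto a subspace $S$ and its orthogonal complement. The symbol $o(1)$ denotes a scalar or vector whose norm tends to zero in probability. Limits of random quantities are in probability.

*Lemma 1 (Gaussian Conditioning [1], [2]):* Let $G$ have independent $N(0,1/n)$ entries. Reveal finitely many products $G\xi$ and $G^\top u$, where each query vector is determined by the earlier answers and by data independent of $G$. Let $\Xi$ and $U$ be the spans of the two kinds of queries. Conditionally on all this information, $\Pi_U^\perp G\Pi_\Xi^\perp$ has the law of $\Pi_U^\perp G'\Pi_\Xi^\perp$, where $G'$ is an independent copy of $G$.

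Indeed, in suitable orthonormal bases, each query reveals at most one row or column of the remaining block.

*Lemma 2:* Let $F:\mathbb R^n\to(-\infty,+\infty]$ be lower semicontinuous and infinite outside a ball. Let $h$ be continuous, let $\kappa>0$, and let $F_*=\inf\{F(z):h(z)\le-\kappa\}$ be finite. Suppose that no local minimizer satisfies both $F(z)\le F_*$ and $h(z)<\kappa$. Then the following statements hold.

1) $F(z)>F_*$ whenever $h(z)<-\kappa$.

2) Some connected subset of $\{F\le F_*\}$ contains points $z_-$ and $z_+$ with $h(z_-)\le-\kappa$ and $h(z_+)\ge\kappa$.

*Proof:* See the Appendix.

## III. An Auxiliary Iteration With Reduced Noise

We run a message-passing iteration on data that are slightly less noisy than $b$. It serves only the proof. The reduction in noise will move the false hyperplane strictly to the signal's side of the AMP estimate.

Fix $D$ and $R$ as in Theorem 1. By (5) and continuity, we can choose $D'>D$ and then $\epsilon\in(0,\sigma/2)$ such that, with $\sigma_1^2=\sigma^2-3\epsilon^2$,

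$$\operatorname{mmse}\Big(\frac{\delta}{\sigma_1^2+D'}\Big)>D',\qquad \sqrt{D'}-\frac{3\epsilon^2}{2\sqrt{D'}}\ge\sqrt D. \tag{8}$$

Set $D_0=\mathbb EX^2$, $s_{-1}=0$, and

$$s_t=\frac{\delta}{\sigma_1^2+D_t},\qquad D_{t+1}=\operatorname{mmse}(s_t),\qquad \alpha_t=\sqrt{s_t-s_{t-1}}.$$

By induction, $D_t$ is strictly decreasing and stays above $D'$. Hence we can fix $T\ge1$ with

$$R\sqrt{D_T-D_{T+1}}<\epsilon^2/4. \tag{9}$$

Write $\sigma e=2\epsilon e'+\tau e''$, where $\tau^2=\sigma^2-4\epsilon^2$ and $e',e''$ are independent $N(0,I_m/n)$ vectors. Define

$$\beta=b-\epsilon e'=Ax+\epsilon e'+\tau e''.$$

The noise level of $\beta$ is $\sigma_1$. Start from $x^0=0$. For $t=0,\dots,T$, let $u^t$ be the normalized component of $\beta-Ax^t$ orthogonal to $u^0,\dots,u^{t-1}$. If this component is zero, choose an orthogonal unit vector by a fixed measurable rule. Then put

$$v^t=A^\top u^t,\qquad y^t=s_tx^t+\sum_{j=0}^t\alpha_jv^j,\qquad x^{t+1}=\frac{f_{s_t}(\sqrt n\,y^t)}{\sqrt n}, \tag{10}$$

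with $f_{s_t}$ applied entrywise. Let

$$U=\operatorname{span}(u^0,\dots,u^T),\qquad V=\operatorname{span}(x^1,\dots,x^T),\qquad \hat x=x^{T+1}.$$

By construction, $\beta\in U$ and $AV\subseteq U$. Let $\mathcal H$ be the $\sigma$-field generated by $\beta$ and by $Ax^t$, $v^t$, and $\langle u^t,e'\rangle$ for $t\le T$. All the vectors in (10) are $\mathcal H$-measurable.

*Lemma 3:* The following statements hold.

1) $\langle x-x^i,x-x^j\rangle\to D_{\max(i,j)}$ for $0\le i,j\le T+1$.

2) $\langle x-\hat x,v^j\rangle\to0$ for $j\le T$. Moreover, $\Pi_V(x-\hat x)=o(1)$ and $\Pi_V^\perp x=x-x^T+o(1)$.

3) The empirical law of the entries of $\sqrt n\,y^T$ tends to the law of $Y_{s_T}$ in the quadratic Wasserstein distance.

*Proof:* See the Appendix.

We measure progress toward the signal by the affine function

$$h(z)=\langle\Pi_V^\perp x,z\rangle-\epsilon^2. \tag{11}$$

The next lemma says that no estimator based on $\mathcal H$ makes such progress, whatever its computational cost.

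*Lemma 4:* There are $c_1>0$ and events $\mathcal E_n$, determined by $x$ and $\mathcal H$, such that $\mathbb P(\mathcal E_n)\to1$ and the following statements hold.

1) On $\mathcal E_n$, we have $D'\le\|\Pi_V^\perp x\|^2\le D_0+1$.

2) If a random vector $z$ has $\|z\|\le R$ and is conditionally independent of $x$ given $\mathcal H$, then
$$\mathbb P\big(\mathcal E_n\cap\{h(z)\ge-\epsilon^2/2\}\big)\le2e^{-c_1n}.$$

*Proof:* See the Appendix.

## IV. Hiding the Signal With One False Measurement

The full data $(A,b)$ may determine $x$ far more accurately than $\mathcal H$ does. In this section, we erase the extra information by adding one square to $\|Az-b\|^2$.

Treat the two noise vectors as columns by setting

$$G=[A,e',e''],\qquad \bar x=(x,\epsilon,\tau),\qquad \tilde z=(z,-\epsilon,0).$$

Then $G$ has independent $N(0,1/n)$ entries, and

$$G\bar x=\beta,\qquad G(\tilde z-\bar x)=Az-b. \tag{12}$$

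In $\mathbb R^{n+2}$, define

$$\bar V=V\times\{(0,0)\},\qquad \xi=(\Pi_V^\perp x,\epsilon,\tau),\qquad \Xi=\bar V\oplus\mathbb R\xi .$$

We have $\bar x\in\Xi$, $G\Xi\subseteq U$, and $\langle\xi,\tilde z\rangle=h(z)$.

Let $N=m-T$. Independently of $(x,G)$ and of each other, draw $g\sim N(0,I_{n+2}/n)$ and $\rho\ge0$ with $n\rho^2\sim\chi^2_N$. Thus $\rho\to\sqrt\delta$. The false measurement is

$$q=\rho\frac{\xi}{\|\xi\|}+\Pi_\Xi^\perp g,\qquad \ell(z)=\langle q,\tilde z\rangle=\frac{\rho}{\|\xi\|}h(z)+\langle\Pi_\Xi^\perp g,\tilde z\rangle. \tag{13}$$

*Lemma 5:* The quadratic polynomial $Q(z)=\|Az-b\|^2+\ell(z)^2$ is conditionally independent of $x$ given $\mathcal H$.

*Proof:* Since $\Pi_U^\perp G\bar x=0$, identity (12) gives

$$Q(z)=\sum_{j=0}^T\big(\langle v^j,z\rangle-\langle u^j,\beta+\epsilon e'\rangle\big)^2+\tilde z^\top W\tilde z,\qquad W=G^\top\Pi_U^\perp G+qq^\top.$$

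The first term is $\mathcal H$-measurable, so it suffices to consider $W$.

Put $\xi^t=\bar x-(x^t,0,0)$. Let $\mathcal G$ be generated by $x$ and by $G\xi^t$ and $G^\top u^t$ for $t\le T$. Then $\mathcal H\subseteq\mathcal G$, and the vectors $\xi^0,\dots,\xi^T$ span $\Xi$. We have $\Pi_U^\perp G=\Pi_U^\perp G\Pi_\Xi^\perp$. By Lemma 1, given $\mathcal G$, this matrix consists of $N-1$ independent $N(0,\Pi_\Xi^\perp/n)$ rows in an orthonormal basis of $U^\perp$.

For comparison, let $\Gamma$ have $N$ independent $N(0,\Pi_{\bar V}^\perp/n)$ rows. The vector $\Gamma\xi/\|\xi\|$ is independent of $\Gamma\Pi_\Xi^\perp$, and its norm has the law of $\rho$. Multiply $\Gamma$ on the left by an orthogonal matrix, depending only on this vector, that sends it to the positive last coordinate axis. This changes neither $\Gamma^\top\Gamma$ nor the conditional law of $\Gamma\Pi_\Xi^\perp$. The resulting rows are independent. The first $N-1$ have law $N(0,\Pi_\Xi^\perp/n)$, and the last has the law of $q$.

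Hence, given $\mathcal G$, the matrix $W$ has the law of $\Gamma^\top\Gamma$. This law depends only on $V$, which is $\mathcal H$-measurable. The proof is completed.

*Theorem 2:* There is $n_0$ such that the following holds for all $n\ge n_0$ and every $R$-admissible $\Phi$. Put $F_*=\inf\{F(z):h(z)\le-\epsilon^2/2\}$. On $\mathcal E_n$, outside an event of probability at most $4e^{-c_1n}$, either $F_*=+\infty$ or $F$ has a local minimizer $z$ with

$$F(z)\le F_*\quad\text{and}\quad h(z)<\epsilon^2/2. \tag{14}$$

On $\mathcal E_n$, every $z$ satisfying (14) satisfies (7).

*Proof:* Let $z^*$ be a global minimizer of

$$\bar F(z)=\Phi\big(z,\sqrt{Q(z)}\big),$$

selected as a measurable function of $Q$. Such a selection exists because $\bar F$ is jointly lower semicontinuous in $z$ and the coefficients of $Q$, and is infinite outside a compact ball. Take $z^*=0$ if $\bar F\equiv+\infty$. By Lemmas 4 and 5,

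$$\mathbb P\big(\mathcal E_n\cap\{h(z^*)\ge-\epsilon^2/2\}\big)\le2e^{-c_1n}. \tag{15}$$

Fix $(x,G)$ in $\mathcal E_n$ for which $F_*<\infty$ and no local minimizer satisfies (14). Lemma 2, with $\kappa=\epsilon^2/2$, gives a connected set $C\subseteq\{F\le F_*\}$ and points $z_\pm\in C$. They do not depend on $(\rho,g)$.

At $z_\pm$, the last term of (13) is a centered Gaussian variable of variance at most $(R^2+\epsilon^2)/n$. Also, $\|\xi\|^2\le D_0+1+\sigma^2$. Therefore, for $n\ge n_0$, with $n_0$ independent of $\Phi$ and $(x,G)$, the inequalities

$$\ell(z_-)<0<\ell(z_+)$$

have conditional probability at least $1/2$.

When they hold, the connected set $C$ contains a zero $z'$ of $\ell$. Since $\bar F\ge F$ everywhere, with equality where $\ell=0$,

$$F(z^*)\le\bar F(z^*)\le\bar F(z')=F(z')\le F_*.$$

The first statement of Lemma 2 then forces $h(z^*)\ge-\epsilon^2/2$.

Thus every exceptional $(x,G)$ belongs to the event

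$$\mathcal E_n\cap\big\{\mathbb P\big(h(z^*)\ge-\epsilon^2/2\mid x,G\big)\ge1/2\big\}.$$

By (15) and Markov's inequality, this event has probability at most $4e^{-c_1n}$.

Finally, (14) gives $\langle\Pi_V^\perp x,z\rangle<3\epsilon^2/2$. On $\mathcal E_n$, the Cauchy–Schwarz inequality and (8) yield

$$\|x-z\|\ge\frac{\langle\Pi_V^\perp x,x-z\rangle}{\|\Pi_V^\perp x\|}\ge\sqrt{D'}-\frac{3\epsilon^2}{2\sqrt{D'}}\ge\sqrt D.$$

The proof is completed.

For constrained problems, we also need a feasible point with negative $h$.

*Lemma 6:* Let $\delta<1$. There is $R_0=R_0(\pi,\delta,\sigma)$ such that, if $R\ge R_0$, then with probability tending to one some $z_0$ satisfies

$$Az_0=b,\qquad \|z_0\|\le R_0,\qquad h(z_0)<-\epsilon^2/2.$$

*Proof:* See the Appendix.

*Proof of Theorem 1:* Take $c=c_1/2$ and apply Theorem 2 with a union bound over $\mathcal L_n$. The event $\mathcal E_n$ does not depend on $\Phi$. In the first case, $h(0)=-\epsilon^2$, so $F_*\le F(0)<\infty$. In the second case, Lemma 6 gives $F_*\le\Phi(z_0,0)<\infty$. The proof is completed.

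## V. Consequences for Sparse Recovery and the $FP$ Algorithm

Define the sampling threshold

$$\delta^*(\pi)=\sup_{s>0}\ s\operatorname{mmse}(s). \tag{16}$$

If $\delta>\delta^*$, then (5) gives $D^*\le\sigma^2\delta^*/(\delta-\delta^*)$, which vanishes with the noise. Below this threshold, the error does not vanish.

*Corollary 1:* If $\delta<\delta^*(\pi)$, there is $D>0$, depending only on $\pi$ and $\delta$, for which Theorem 1 holds at every noise level $\sigma>0$.

*Proof:* Choose $s$ with $s\operatorname{mmse}(s)>\delta$. For every $\sigma>0$,

$$\operatorname{mmse}\Big(\frac{\delta}{\sigma^2+\delta/s}\Big)\ge\operatorname{mmse}(s)>\frac\delta s.$$

Hence $D^*\ge\delta/s$, and we may take $D=\delta/(2s)$.

For example, let a fraction $0.4$ of the entries be Gaussian and the rest zero. Noiseless $\ell_0$ minimization succeeds for every $\delta>0.4$, while the numerical value of (16) is about $0.59$ [11]. Between these two ratios, no penalty covered by Theorem 1 makes all its local minimizers accurate under arbitrarily small noise.

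Without noise, we obtain points that are arbitrarily close to being stationary.

*Corollary 2:* Let $\delta<\delta^*(\pi)$, let $D$ be as in Corollary 1, and let $\eta>0$. Let $P_n$ be deterministic, lower semicontinuous, finite at $0$, and equal to $+\infty$ for $\|z\|>R$. Put $F_0(z)=\|Az-Ax\|^2+P_n(z)$. With probability tending to one, some $z$ of finite value satisfies (7) and

$$F_0(z')\ge F_0(z)-\eta\|z'-z\|\quad\text{for all } z' \text{ near } z.$$

*Proof:* The objective with data $Ax+\sigma e$ differs from $F_0$ by an affine function with gradient $-2\sigma A^\top e$. For small fixed $\sigma$, this gradient has norm at most $\eta$ with probability tending to one. Apply Corollary 1 to that objective.

For the fraction function, the ball can be removed. The scaling below amounts to fixed parameters $a_0$ and $\lambda_0$ for the unnormalized signal $\sqrt n\,x$.

*Corollary 3:* Let $\delta<1$, $0<D<D^*$, $a=a_0\sqrt n$, and $\lambda=\lambda_0/n$, with $a_0,\lambda_0>0$. There is a constant $R$ such that, with probability tending to one, each of the unrestricted problems $(FP_a)$ and $(FP_a^\lambda)$ has a local minimizer with $\|z\|<R$ and $\|z-x\|^2\ge D$. For every step size $\mu>0$ with $\lambda\mu a^2\le1$, this local minimizer of $(FP_a^\lambda)$ is a fixed point of the $FP$ algorithm with fixed $\lambda$.

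*Proof:* See the Appendix.

For general objectives, some boundedness hypothesis is necessary, and Theorem 1 cannot be strengthened to global minimizers. To see both facts, let $\pi$ be uniform on $\{\pm1\}$, let $\delta<\delta^*(\pi)$, and let $D$ be as in Corollary 1. Consider

$$F_1(z)=\operatorname{dist}\big(z,\{\pm n^{-1/2}\}^n\big)+\|Az-b\|.$$

A vertex $x'$ with $\|x'-x\|\ge\sqrt D/2$ satisfies $\|A(x'-x)\|\le t$ with probability at most $(Ct)^m$. Take a union bound over the $2^n$ vertices. If $\sigma\le\theta$ and $\theta$ is small, then with probability tending to one the set $\{F_1\le2\theta\}$ contains $x$ and lies in $\{\|z-x\|^2<D\}$. So the global minimizers of $F_1$ are accurate.

The objective $\min\{F_1(z),\ \theta+\theta/(1+\|z\|^2)\}$ even has only accurate local minimizers, because its second branch has none. Descent along that branch can escape to infinity, which the ball excludes.

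## VI. Conclusion

The equivalence of a continuous penalty with $\ell_0$ minimization concerns global minimizers. We have shown how far any such guarantee can possibly extend to local ones. For Gaussian measurements in the proportional regime, every objective covered by Theorem 1 has a local minimizer whose squared error is asymptotically at least $D^*$. In particular, a condition ensuring that all stationary points of the fraction function problem are stable reconstructions cannot hold with high probability below $\delta^*(\pi)$, and changing the penalty does not help.

The bound $D^*$ is attained for a Gaussian law by ridge regression, and by convex penalties under a log-concavity condition [4]. We do not know whether some penalty attains it for every law. At exactly zero noise, we obtain almost stationary points rather than local minimizers. Finally, the theorem asserts that a bad local minimizer exists, and does not determine which initializations lead to it.

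## Appendix

### Proofs of Lemmas and Corollary 3

*Proof of Lemma 2:* A point with $h(z)<-\kappa$ and $F(z)\le F_*$ minimizes $F$ on the open set $\{h<-\kappa\}$. It is therefore a local minimizer of the excluded kind. This proves the first statement.

The set $K=\{F\le F_*\}$ is compact, and the infimum $F_*$ is attained at some $z_-$ with $h(z_-)\le-\kappa$. Suppose that the component of $z_-$ in $K$ misses the compact set $K\cap\{h\ge\kappa\}$. In a compact Hausdorff space, the component of a point is the intersection of its open-and-closed neighborhoods [8]. By compactness, some relatively open and closed set $K'\subseteq K$ contains $z_-$ and lies in $\{h<\kappa\}$.

Let $z$ minimize $F$ on $K'$. Every point near $z$ either lies in $K'$ or has value greater than $F_*$. Hence $z$ is a local minimizer of the excluded kind, a contradiction.

*Proof of Lemma 3:* We use $G$, $\bar x$, and $\xi^t=\bar x-(x^t,0,0)$ from Section IV, so that $G\xi^t=\beta-Ax^t$. We prove by induction that

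$$y^t=s_tx+\sum_{j=0}^t\alpha_jg^j+o(1), \tag{17}$$

where the $g^j$ are independent $N(0,I_n/n)$ vectors, independent of $x$.

Suppose that (17) holds at all times before $t$. Apart from the error terms, the entries of $\sqrt n(x,y^0,\dots,y^{t-1})$ are independent copies of $(X,Y_{s_0},\dots,Y_{s_{t-1}})$. The variable $Y_s$ is sufficient for $X$ given $(Y_r)_{r\le s}$. Hence $X-f_s(Y_s)$ is orthogonal to every square-integrable function of $(Y_r)_{r\le s}$. By (3) and the law of large numbers, the first statement holds for $i,j\le t$. Since $\epsilon^2+\tau^2=\sigma_1^2$,

$$\langle\xi^i,\xi^j\rangle\to\delta/s_{\max(i,j)}\qquad(i,j\le t). \tag{18}$$

This limiting Gram matrix is positive definite because $s_j$ is strictly increasing.

Let $\zeta^0,\dots,\zeta^t$ be the Gram–Schmidt orthonormalization of $\xi^0,\dots,\xi^t$. By (18), the vector $s_j\xi^j-s_{j-1}\xi^{j-1}$ is asymptotically orthogonal to $\xi^i$ for $i<j$, and its squared norm tends to $\delta\alpha_j^2$. For $j=0$, its second term is zero. Therefore,

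$$\sqrt\delta\,\alpha_j\zeta^j=s_j\xi^j-s_{j-1}\xi^{j-1}+o(1). \tag{19}$$

The matrix $G$ maps $\zeta^0,\dots,\zeta^{t-1}$ into the span of $u^0,\dots,u^{t-1}$. Thus $u^t$ is the normalized component of $G\zeta^t$ orthogonal to that span. By Lemma 1, this component is conditionally Gaussian in dimension $m-t$, with variance $1/n$ per coordinate. Its norm $\rho_t$ therefore tends to $\sqrt\delta$.

Put $\Xi_t=\operatorname{span}(\xi^0,\dots,\xi^t)$. Then $\Pi_{\Xi_t}G^\top u^t=\rho_t\zeta^t$. By Lemma 1 again, on an enlarged probability space,

$$\Pi_{\Xi_t}^\perp G^\top u^t=\Pi_{\Xi_t}^\perp\bar g^t,$$

where $\bar g^t\sim N(0,I_{n+2}/n)$ is independent of $x$ and the past. Since $\Xi_t$ has bounded dimension,

$$G^\top u^t=\sqrt\delta\,\zeta^t+\bar g^t+o(1).$$

Multiplying these identities by $\alpha_j$ and summing with (19), we get

$$\sum_{j=0}^t\alpha_jG^\top u^j=s_t\xi^t+\sum_{j=0}^t\alpha_j\bar g^j+o(1).$$

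The first $n$ coordinates give (17). This completes the induction and proves the first and third statements.

The orthogonality used above also gives $\langle x-\hat x,y^j\rangle\to0$ for $j\le T$, and $\langle x-x^t,x^j\rangle\to0$ for $j\le t\le T+1$. By (10), each $v^j$ is a fixed linear combination of $y^j,y^{j-1},x^j,x^{j-1}$, with terms of negative index omitted. Finally, $\langle x^i,x^j\rangle\to D_0-D_{\min(i,j)}$ for $1\le i,j\le T$, which is a positive definite matrix. Since $x^T\in V$, the second statement follows.

*Proof of Lemma 4:* We first compute the law of $x$ given $\mathcal H$. Consider the reference law under which $[A,e']$ is Gaussian as before and $\beta\sim N(0,\tau^2I_m/n)$ is independent of it. Given $x=w$, the true law of $(A,e',\beta)$ has density

$$\exp\Big(-\frac{n}{2\tau^2}\big(\|\beta-Aw-\epsilon e'\|^2-\|\beta\|^2\big)\Big) \tag{20}$$

with respect to the reference law. The iteration (10) uses only $(A,e',\beta)$. So the likelihood of $\mathcal H$ is the conditional expectation of (20) given $\mathcal H$ under the reference law.

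The coordinates of $\beta-Aw-\epsilon e'$ in $U$ are $\theta_j-\langle v^j,w\rangle$, where $\theta_j=\langle u^j,\beta-\epsilon e'\rangle$. They are $\mathcal H$-measurable. Its component in $U^\perp$ is $-\Pi_U^\perp(A\Pi_V^\perp w+\epsilon e')$. By Lemma 1, under the reference law this is conditionally centered Gaussian, with variance $(\|\Pi_V^\perp w\|^2+\epsilon^2)/n$ per coordinate. Integrating, we find that the posterior has density proportional to $e^{-n\Psi(w)}$ with respect to the prior, where

$$\Psi(w)=\frac1{2\tau^2}\sum_{j=0}^T\big(\theta_j-\langle v^j,w\rangle\big)^2+\frac{m-T-1}{2n}\log\big(\sigma_1^2+\|\Pi_V^\perp w\|^2\big).$$

Let $\nu$ be the probability measure whose density with respect to the prior is proportional to $\exp(n\langle y^T,w\rangle-ns_T\|w\|^2/2)$. It is a product measure with mean $\hat x$. By (3), the logarithmic moment generating function of each $\sqrt n\,w_i$ has second derivative at most $L=L_{s_T}$. Hence the centered coordinates are sub-Gaussian, and

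$$\nu\big(\langle w-\hat x,z\rangle\ge\epsilon^2/4\big)\le e^{-2c_1n}\quad\text{for }\|z\|\le R,\qquad c_1=\frac{\epsilon^4}{64LR^2}. \tag{21}$$

For $0<\eta\le1$, let $\mathcal T$ be the $\mathcal H$-measurable set of all $w$ with

$$\max_{j\le T}|\langle v^j,w-\hat x\rangle|\le\eta,\qquad \|\Pi_V(w-\hat x)\|\le\eta,\qquad \big|\|w\|^2-D_0\big|\le\eta.$$

Lemma 3 gives $\mathbb P(x\in\mathcal T)\to1$.

With probability tending to one, all $\|v^j\|$, $\|x^j\|$, and $|\theta_j|$ are bounded by a constant. On that event, the quantities $\langle v^j,w\rangle$, the coordinates of $\Pi_Vw$ in an orthonormal basis of $V$, and $\|w\|^2$ have variance $O(1/n)$ under $\nu$. The $\nu$-mean of $\|w\|^2$ is the empirical average of $f_{s_T}^2+f_{s_T}'$ over the entries of $\sqrt n\,y^T$. This function is continuous with at most quadratic growth, so the mean tends to $D_0$ by Lemma 3. By Chebyshev's inequality, $\nu(\mathcal T)\ge1/2$ with probability tending to one.

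The posterior has density proportional to $e^{-n\Psi_1}$ with respect to $\nu$, where

$$\Psi_1(w)=\Psi(w)+\langle y^T,w\rangle-s_T\|w\|^2/2.$$

By (10), $\Psi_1$ depends on $w$ only through $\langle v^j,w\rangle$, $\Pi_Vw$, and $\|w\|^2$. The dependence is Lipschitz on bounded sets, because the argument of the logarithm is at least $\sigma_1^2$. So the oscillation of $\Psi_1$ on $\mathcal T$ is at most $C\eta$, with $C$ independent of $n$ and $\eta$. Fix $\eta$ with $C\eta\le c_1$. On the preceding $\mathcal H$-measurable events, every Borel set $S$ satisfies

$$\mathbb P(x\in S\cap\mathcal T\mid\mathcal H)\le e^{C\eta n}\frac{\nu(S)}{\nu(\mathcal T)}\le2e^{c_1n}\nu(S). \tag{22}$$

Let $\mathcal E_n$ be the intersection of those events with

$$x\in\mathcal T,\qquad D'\le\|\Pi_V^\perp x\|^2\le D_0+1,\qquad R\,\|\Pi_V^\perp x-(x-\hat x)\|\le\epsilon^2/4.$$

Lemma 3 gives $\|\Pi_V^\perp x\|^2\to D_T$ and $\|\Pi_V^\perp x-(x-\hat x)\|^2\to D_T-D_{T+1}$. With (9), this shows that $\mathbb P(\mathcal E_n)\to1$.

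On $\mathcal E_n$, the inequality $h(z)\ge-\epsilon^2/2$ implies $\langle x-\hat x,z\rangle\ge\epsilon^2/4$. Conditioning on $z$ in addition to $\mathcal H$ does not change the law of $x$. The claim now follows from (21) and (22).

*Proof of Lemma 6:* The smallest singular value of $A$ tends to $1-\sqrt\delta$. Hence the least-norm solution $z_1$ of $Az=b$ has norm at most a constant $R_1(\pi,\delta,\sigma)$ with probability tending to one.

Let $k$ be the projection onto $\ker A$ of the first $n$ coordinates of $q$. We have $q=\rho\xi/\|\xi\|+g+o(1)$, with $g$ independent of $(A,\xi,\rho)$. Thus $\|q\|^2\to1+\delta$ and $\|k\|^2\ge1-\delta-o(1)$. The point

$$z_1-\ell(z_1)\,k/\|k\|^2$$

is a zero of $Q$. Since $|\ell(z_1)|\le\|q\|(R_1+\sigma)$, its norm is at most a constant $R_0(\pi,\delta,\sigma)$ with probability tending to one.

Let $z_0$ be the least-norm zero of $Q$ if such a zero exists in the ball of radius $R_0$, and let $z_0=0$ otherwise. It is a measurable function of $Q$. By Lemmas 4 and 5, $h(z_0)<-\epsilon^2/2$ with probability tending to one.

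*Proof of Corollary 3:* Since $a\sqrt n/(m+1)\to a_0/\delta$, there is $\eta\in(0,1)$ such that, for large $n$,

$$(m+1)\,p_a\Big(\frac{\sqrt nR_0}{m+1}\Big)\le(1-\eta)m. \tag{23}$$

We first bound the set

$$S=\{z:\ P_a(z)\le(1-\eta)m,\ \|Az-b\|^2\le\lambda m\}.$$

For $z\in S$, let $I=\{i:p_a(z_i)>1-\eta/2\}$. Then $|I|\le(1-\eta/2)m$ and $\|z_{I^c}\|\le2/(a_0\eta)$. With probability tending to one, $\|A\|\le3$ and $\|b\|$ is bounded, so $\|Az_I\|$ is bounded uniformly on $S$.

The unit vectors with at most $(1-\eta/2)m$ nonzero entries have a $t$-net of size at most $2^n(3/t)^{(1-\eta/2)m}$. A fixed unit vector $w$ satisfies $\|Aw\|\le4t$ with probability at most $(Ct)^m$. For small fixed $t$, a union bound gives $\|Aw\|\ge t\|w\|$ for all vectors of this sparsity, with probability tending to one. Thus $S$ lies in the open ball of some constant radius $R\ge R_0$, which does not depend on $\epsilon$ or $T$.

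Use this $R$ in Section III, and take $z_0$ from Lemma 6. Minimize $\|z\|_1$ subject to the $m+1$ equations $Az=b$ and $h(z)=h(z_0)$. This linear program has a solution $z_1$ with at most $m+1$ nonzero entries and $\|z_1\|_1\le\sqrt nR_0$. By concavity and (23), $P_a(z_1)\le(1-\eta)m$, so $z_1\in S$.

Apply Theorem 2 to each of the two problems restricted to the ball. It gives a local minimizer $z$ satisfying (7), with value at most that of $z_1$. Then $z\in S$. So $z$ is interior to the ball and is a local minimizer of the unrestricted problem.

By [12, Lemmas 9 and 10], the $FP$ update of $z$ minimizes

$$z'\mapsto\|z'-z-\mu A^\top(b-Az)\|^2+\lambda\mu P_a(z').$$

This function is strictly convex when $\lambda\mu a^2\le1$. Its directional derivatives at $z$ are $\mu$ times those of the objective of $(FP_a^\lambda)$, so they are nonnegative. Hence the update equals $z$, and the proof is completed.
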